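# Where Message Passing Stops: The Limit of TRW-S on High-Degree Random MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent max-product algorithms are block coordinate methods on the dual of the MAP LP relaxation, and hand-built examples show that they can stop short of its optimum. We determine where two of them, TRW-S and node-wise diffusion, stop on random instances when started from zero messages. Take a near-regular graph of polynomially large degree, a fixed number $K\ge3$ of labels, and i.i.d. continuous pairwise costs with all moments finite. With high probability both algorithms converge geometrically to a state that misses the LP value by a constant per edge. For exponential costs of mean $K$, they reach $1+(1-1/K)^K$ per edge, while the LP value is $\sum_{k\le K}k^{-2}$. We then plant a labeling with bounded edge costs of mean $\mu$ in the exponential model, on a complete bipartite graph ordered side by side. For large $K$, the LP certifies this labeling if $\mu<\pi^2/6$. Message passing certifies it if $\mu<1+1/e$, and converges to a state in which all labels tie if $\mu>1+1/e$.

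## 1. Introduction

Many widely used solvers for MAP inference in Markov random fields (MRFs) improve the dual of an LP relaxation one block of messages at a time. Examples are max-sum diffusion (Werner, 2007) and TRW-S (Kolmogorov, 2006). Wang & Koller (2013) described such methods as calibrations of subproblem trees, specified by a choice of blocks and of allocation weights. Their experiments included dense graphs and random Gaussian potentials, and methods working on the same dual leveled off at different values. This raises a basic question: on a typical instance, at what value does a given method stop?

Existing theory describes the stopping points but not their values. Limit points satisfy weak tree agreement (WTA) (Kolmogorov, 2006; Werner et al., 2020). WTA implies dual optimality for binary pairwise models (Kolmogorov & Wainwright, 2005), but not in general. Voráček & Werner (2024) proved that diffusion and max-marginal averaging converge to fixed points, which may be suboptimal. In practice TRW-S often ends near the LP optimum on sparse instances (Kappes et al., 2015), and is less effective on dense ones (Tourani et al., 2018). We know of no earlier result that identifies its limit on a natural random model with more than two labels.

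We obtain such results for TRW-S and node-wise diffusion, both started from zero messages.

1. **Suboptimal fixed points are typical.** Take a near-regular graph on $n$ nodes with degree at least $n^\varepsilon$, a fixed $K\ge3$, and i.i.d. continuous costs with all moments finite. With high probability both algorithms converge geometrically to a WTA state whose gap to the LP is proportional to the number of edges (Theorem 1).
2. **The limit has an exact value.** Per edge, it is the mean value of the row and column reduction of one cost table. The LP value is the mean value of an optimal assignment in that table. A fixed node order and the allocation weights, within the range (1) below, affect only lower-order terms.
3. **Message passing fails where the LP is exact.** In a planted exponential model on complete bipartite graphs with many labels, the LP and message passing have sharp thresholds at $\pi^2/6$ and $1+1/e$. Between them, the LP has a unique integral optimum, while message passing converges to a state in which all labels tie (Theorem 2).

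Both constants come from the random assignment problem (Lazarus, 1993; Aldous, 2001). Our contribution is to show that they govern the entire run. Controlling a bounded number of passes would not suffice, because a convex problem offers an improving direction at every suboptimal state, and small fluctuations could accumulate along it. We prove that they contract.

## 2. Background

### 2.1. MAP inference, LP relaxation, and dual bounds

We use costs, the negatives of potentials. On a graph $G=(V,E)$ with $V=\{1,\dots,n\}$, MAP inference minimizes
$$\Theta(\mathbf x)=\sum_i\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),$$
where $\theta_{ij}(x,y)=\theta_{ji}(y,x)$. Let $\mathrm{LP}$ be the optimal value of the local polytope relaxation.

Each node and each edge is a subproblem. Moving unary functions between subproblems preserves $\Theta$. The sum of the subproblem minima is the *dual bound* $D$, and its largest possible value is $\mathrm{LP}$.

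Call a dual state *flat* if every node subproblem is constant and every edge table attains its minimum in each row and each column. A flat state satisfies WTA, and no sequence of exact updates on subproblem trees improves it (cf. Kolmogorov, 2015, Proposition 6). Indeed, each of its minimizers extends along any subproblem tree to an agreeing family of minimizers. Messages on the tree preserve the total cost of this family. So the bound cannot rise, and an exact update keeps all these minimizers optimal.

Throughout, all degrees lie in $[d,2d]$, where $d\ge n^\varepsilon$ for a fixed $\varepsilon>0$. The graph and its numbering are fixed before the costs are drawn. "With high probability" (w.h.p.) refers to $d\to\infty$.

### 2.2. Star calibration

A *visit* to node $i$ calibrates the subproblem tree formed by $i$ and its incident edges. In the upstream step, each of these edges moves its min-marginal on $i$ to the node. In the downstream step, the node gives the fraction $\gamma_i$ of its total to each edge that it *serves*. A *pass* visits every node once. We consider two schedules.

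- **Diffusion.** Every pass uses the order $1,\dots,n$, and a node serves all its edges. Let $n_i$ be the degree of $i$.
- **TRW-S.** Passes alternate between this order and its reverse, and a node serves its edges to nodes later in the current pass. Let $n_i$ be the larger of the numbers of lower and higher neighbors of $i$.

For a fixed $c>0$, we allow any allocation weights with
$$c\le\gamma_in_i\le1.\tag{1}$$
In particular $\gamma_i\le2/d$. Standard TRW-S has $\gamma_i=1/n_i$, and the usual node-wise diffusions have $1/n_i$ or $1/(n_i+1)$ (Kolmogorov, 2015; Tourani et al., 2020). Some implementations of TRW-S skip part of the first pass. We analyze the version in which every visit is an exact block update.

Let $u_{ij}$ be the net amount that $i$ has taken from edge $ij$, as of the end of its latest upstream step. Put $B_i=\theta_i+\sum_ju_{ij}$. The *belief* $b_i$ is $\gamma_iB_i$ minus a normalizing constant, whose choice does not affect the bound. Before the first visit to $i$, we have $u_{ij}=0$ and set $b_i=0$. We say that $i$ *reads* $j$ when it performs
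$$u_{ij}(x)\leftarrow\min_y\{\theta_{ij}(x,y)-u_{ji}(y)+b_j(y)\}.\tag{2}$$

In diffusion, and in the first pass of TRW-S, a visit reads all neighbors. Later TRW-S visits read the neighbors earlier in the pass, since the other messages do not change. Under both schedules the ends of an edge read each other alternately, starting with the lower end. After $j$ reads $i$, the next visit to $i$ reads $j$.

At the end of a pass, let $\ell_i$ count the neighbors visited after $i$, and put $H_i=B_i-\ell_ib_i$. For an edge whose end $i$ was visited after $j$, put $R_{ij}=\theta_{ij}-u_{ij}-u_{ji}+b_j$. Then
$$\Theta=\sum_{ij\in E}R_{ij}+\sum_iH_i,\qquad \min_yR_{ij}(x,y)=0,\qquad D=\sum_i\min H_i.\tag{3}$$
In diffusion this edge also holds a copy of $b_i$. Returning that copy to node $i$, as in (3), does not change the bound.

### 2.3. Random assignment

We use the following theorem of Linusson & Wästlund (2004), also proved by Nair et al. (2005). In a $K\times K$ table of i.i.d. mean-one exponentials, the cheapest matching of size $k$ has expected cost
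$$\sum_{a,b\ge0,\ a+b<k}\frac1{(K-a)(K-b)}.\tag{4}$$
For $k=K$ this equals $\sum_{l\le K}l^{-2}$. Its limit $\pi^2/6$ was first established by Aldous (2001). Lazarus (1993) had obtained the lower bound $1+1/e$ by subtracting row minima and then column minima.

## 3. The Stability Framework

### 3.1. Reductions and replies

We treat two models together. In the first, all labels are *ordinary*. In the second, each node also has a *planted* label $0$. The *spread* $z(b)$ of a vector is its maximum minus its minimum over ordinary labels. We normalize beliefs to have minimum zero over ordinary labels, and write $z_i=z(b_i)$.

**Definition 1 (Reduction and pattern).** *For an edge $ij$ with $i<j$, index the rows of $\theta_{ij}$ by the labels of $i$. The **base messages** are the row minima $u^0_{ij}$ of $\theta_{ij}$ and the column minima $u^0_{ji}$ of $\theta_{ij}-u^0_{ij}$. The **reduced table** is $\bar\theta=\theta_{ij}-u^0_{ij}-u^0_{ji}$. Its zeros form a bipartite graph on the labels of the two ends, called the **pattern**.*

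The *line* of a label is its row or column. Every line of $\bar\theta$ contains a zero.

Number the reads on an edge $0,1,2,\dots$, and let $q_k$ be the belief used in read $k$. Thus $q_0=0$, and read $0$ produces $u^0_{ij}$. Put $T_0=\bar\theta$. For $k\ge1$, write $x$ for a label of the reader and $y$ for a label of the other end, and define
$$r_k(x)=\min_y\{T_{k-1}(x,y)+q_k(y)\},\qquad T_k(x,y)=T_{k-1}(x,y)+q_k(y)-r_k(x).\tag{5}$$
We call $r_k$ the *reply*. The table $T_k$ is nonnegative and has a zero in each line of the reader.

Regard the higher end's message before read $1$ as its base message. Induction on (2) shows that read $k\ge1$ changes the reader's message by $r_k-q_{k-1}$. It also shows that
$$T_k=\theta-u-(v-q_k),\tag{6}$$
where $u$ is the reader's new message and $v$ is the other end's message.

Let $J$ be the set of neighbors read in a visit to $i$, excluding reads numbered $0$. Put $\lambda=\gamma_i|J|\le1$. The new belief is
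$$b_i'=(1-\lambda)b_i+\gamma_i\sum_{j\in J}r_{ij}+\text{const},\tag{7}$$
where $r_{ij}$ is the reply on edge $ij$. At the first visit there is an additional term $\gamma_iB_i^0$, where $B^0_i=\theta_i+\sum_ju^0_{ij}$.

**Proposition 1 (Arbitrary replies).** *For $k\ge1$, the line of $x$ in $T_{k-1}$ has an entry at most $q_{k-1}(x)-\min q_{k-1}$. Moreover,*
$$\min q_k\le r_k(x)\le\max q_k+q_{k-1}(x)-\min q_{k-1}.$$

All proofs are in the Appendix.

### 3.2. Patterns and width

Proposition 1 allows a reply to have twice the spread of the beliefs that caused it. Replies also depend on the whole history of the edge. We remove both difficulties by enclosing each reply in an interval determined by the pattern and the two latest beliefs.

**Definition 2 (Width).** *Let $P(x)$ be the set of pattern neighbors of $x$. Let $Q(x)\subseteq P(x)$ consist of those whose only pattern neighbor is $x$. The **width** of $x$ is*
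$$\omega(x)=\begin{cases}1-|Q(x)|/|P(x)|&\text{if }Q(x)\ne\emptyset,\\ 1&\text{if }Q(x)=\emptyset,\ |P(x)|=1,\\ 2&\text{otherwise.}\end{cases}$$

**Definition 3 (Near and clean labels).** *Fix $L\ge\eta>0$. An entry is **light** if $\bar\theta(x,y)\le2L$. A label is **near** if it is within distance $4$ of a planted label in the bipartite graph of light entries. A label $x$ is **clean** if it is not near, and no entry of $\bar\theta$ in the lines of $\{x\}\cup P(x)$ lies in $(0,2\eta]$.*

Read $k$ is *within budget* if $\sum_{l\le k}\|q_l\|_\infty\le L$ and $\sum_{l\le k}z(q_l)\le\eta$.

**Proposition 2 (Replies follow the pattern).** *Suppose read $k\ge1$ is within budget.*

*(a) The vectors $u$ and $v-q_k$ in (6) are within $\sum_{l\le k}\|q_l\|_\infty$ of their base messages. All zeros of $T_0,\dots,T_k$ are light.*

*(b) At labels that are not near, these vectors are within $\sum_{l\le k}z(q_l)$ of their base messages. For such a label $x$ of the reader, $0\le r_k(x)\le z(q_{k-1})+z(q_k)$.*

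*(c) If $x$ is clean, then*
$$\min_{P(x)}q_k\le r_k(x)\le\begin{cases}\min_{Q(x)}q_k&\text{if }Q(x)\ne\emptyset,\\ z(q_{k-1})+\max_{P(x)}q_k&\text{otherwise.}\end{cases}$$

Averaged over relabelings, the interval in (c) has length at most $\omega(x)$ times the larger of the two spreads. The central fact is that the mean width is below one for every continuous distribution and every $K$.

**Proposition 3 (Mean width).** *In a $K\times K$ table of i.i.d. atomless entries with $K\ge2$, every row label and every column label satisfies $\mathbb E\,\omega(x)<0.687$.*

### 3.3. Contraction

Round $t\ge0$ consists of passes $2t+1$ and $2t+2$. Let $\hat z_i^t$ be the largest value that $z_i$ takes during round $t$, including its starting value. The *forcing* of a visit to $i$ is
$$2\gamma_i\max_{x\text{ ordinary}}\ \sum_{j\in J:\ x\text{ near on }ij}\big(|b_i(0)|+|b_j(0)|\big),\tag{8}$$
evaluated just before the visit, plus $z(\gamma_iB_i^0)$ at the first visit. Without planted labels, (8) is zero. Let $g_i^t$ be the total forcing of $i$ in round $t$. Write $\|z\|_p=(n^{-1}\sum_i|z_i|^p)^{1/p}$.

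**Proposition 4 (Contraction).** *Let the edge tables be i.i.d. from a fixed law that is invariant under separate permutations of ordinary rows and ordinary columns. Suppose every ordinary label satisfies $\mathbb E\,\omega(x)\le0.69$ and $\Pr(x\text{ is not clean})\le0.005$. For each $p\ge p_0(c)$ there are $C$ and $\rho<1$, depending only on $c$ and $p$, such that w.h.p. the following holds for both schedules and all weights (1).*

*Stop the run after any visit up to which all reads are within budget. Then in every round, including an incomplete last one,*
$$\|\hat z^t\|_p\le C\sum_{l\le t}\rho^{\,t-l}\|g^l\|_p.$$

The high-probability event concerns only the cost tables. It therefore covers all passes at once.

## 4. Results on Random MRFs

### 4.1. Independent costs

For a random $K\times K$ table, let $a_K$ be the expected sum of the $2K$ entries of its two base messages, divided by $K$. Let $A_K$ be the expected cost of its optimal assignment, divided by $K$.

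**Theorem 1 (Limit on random MRFs).** *Fix $K\ge2$, $\varepsilon$, $c$, and an atomless distribution with all moments finite. Let $G$ have degrees in $[d,2d]$ with $d\ge n^\varepsilon$. Draw all pairwise costs independently from this distribution, and let $|\theta_i(x)|\le\sqrt d$. There are constants $C$ and $\rho<1$ such that w.h.p., for both schedules started from zero messages and all weights (1):*

*(a) After pass $t$, every belief has spread at most $Cd^{-1/4}\rho^t$. The messages converge to a flat state.*

*(b) After every pass, and in the limit, $\big|D/|E|-a_K\big|\le Cd^{-1/4}$.*

*(c) $\big|\mathrm{LP}/|E|-A_K\big|\le Cd^{-1/3}$.*

*Moreover, $a_2=A_2$, and $a_K<A_K$ for every $K\ge3$. For exponential costs of mean $K$,*
$$a_K=1+\Big(1-\frac1K\Big)^K,\qquad A_K=\sum_{k=1}^K\frac1{k^2}.$$

The theorem covers standard Gaussian unary and pairwise costs. In the exponential case the values are as follows.

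| $K$ | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Message passing | 1.250 | 1.296 | 1.349 | 1.366 | 1.368 |
| LP | 1.250 | 1.361 | 1.550 | 1.635 | 1.645 |

The equality at $K=2$ agrees with Kolmogorov & Wainwright (2005). For larger $K$, almost all progress is made in the first pass, and tuning the weights (1) to the instance does not help.

### 4.2. A planted model

The next model is inspired by planted matching (Moharrami et al., 2021).

**Definition 4 (Planted model).** *The graph is complete bipartite with $d$ nodes on each side, and one side is numbered first. The labels are $0,1,\dots,K$, and there are no unary costs. All pairwise costs are independent. Each $\theta_{ij}(0,0)$ has a fixed law $\nu$ on $[0,\Lambda]$ with mean $\mu$. All other entries are exponential with mean $K$. The weights are $\gamma_i=1/d$.*

The algorithms treat labels symmetrically, so naming the planted label $0$ gives them no information. Call an edge *anchored* if each of its two planted labels is the only light neighbor of some ordinary label.

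**Proposition 5 (Planted tables).** *Fix $\nu$, $L\ge1$ and $\eta=10^{-4}$, and let $K\to\infty$.*

*(a) The probability $\delta_K$ that an ordinary label is near, maximized over the two sides, tends to zero.*

*(b) The hypotheses of Proposition 4 hold for large $K$.*

*(c) For large $K$, an edge is anchored with probability at least some $\kappa=\kappa(L)>0$.*

*(d) The mean base message of an ordinary label is at most $1$. It tends to $1$ for rows and to $1/e$ for columns. The mean for a planted label is nonnegative and exceeds the ordinary mean on its side by at most $o(1)$.*

**Theorem 2 (Two thresholds).** *Fix $\nu$ and $\xi>0$. For every sufficiently large fixed $K$, the following hold w.h.p. in the planted model, for both schedules started from zero messages.*

*(a) If $\Delta=1+1/e-\mu>0$, then $D=\Theta(\mathbf 0)$ after at most $\lceil2\Lambda/\Delta\rceil+2$ passes.*

*(b) If $\mu>1+1/e$, the messages converge to a flat state with $\big|D/|E|-1-1/e\big|\le\xi$, whereas $\Theta(\mathbf0)/|E|\to\mu$.*

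*(c) If $\mu<\pi^2/6$, the planted labeling is the unique optimum of the LP relaxation, and hence the unique MAP labeling. If $\mu>\pi^2/6$, then $\mathrm{LP}<\Theta(\mathbf0)$.*

Thus for $1+1/e<\mu<\pi^2/6$, a dual certificate for the MAP labeling exists, and message passing stays a constant per edge below it forever. This statement concerns the bound and the limiting state. It does not say that rounding the intermediate beliefs must fail.

## 5. Conclusion

On high-degree random MRFs with at least three labels, TRW-S and node-wise diffusion stop at the value of row and column reduction, while the LP attains the value of optimal assignment. In the planted bipartite model with many labels, this difference separates the thresholds for certifying the MAP labeling.

The proof also gives a remedy in the model of Theorem 1. Solving one assignment problem per edge yields starting messages within $O(d^{-1/3})$ per edge of the LP value, and monotonicity preserves this bound. Our analysis does not cover bounded degree, edge blocks as in MPLP, or spanning subproblem trees used from the start. Finding their limits would make the comparison of block choices exact.

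## References

Aldous, D. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18, 2001.

Kappes, J. H., et al. A comparative study of modern inference techniques for structured discrete energy minimization problems. *IJCV*, 115, 2015.

Kolmogorov, V. Convergent tree-reweighted message passing for energy minimization. *PAMI*, 28, 2006.

Kolmogorov, V. A new look at reweighted message passing. *PAMI*, 37, 2015.

Kolmogorov, V. and Wainwright, M. On the optimality of tree-reweighted max-product message-passing. In *UAI*, 2005.

Lazarus, A. J. Certain expected values in the random assignment problem. *Operations Research Letters*, 14, 1993.

Linusson, S. and Wästlund, J. A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128, 2004.

Moharrami, M., Moore, C., and Xu, J. The planted matching problem: Phase transitions and exact results. *Annals of Applied Probability*, 31, 2021.

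Nair, C., Prabhakar, B., and Sharma, M. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27, 2005.

Tourani, S., Shekhovtsov, A., Rother, C., and Savchynskyy, B. MPLP++: Fast, parallel dual block-coordinate ascent for dense graphical models. In *ECCV*, 2018.

Tourani, S., Shekhovtsov, A., Rother, C., and Savchynskyy, B. Taxonomy of dual block-coordinate ascent methods for discrete energy minimization. In *AISTATS*, 2020.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Voráček, V. and Werner, T. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

Wang, H. and Koller, D. Subproblem-tree calibration: A unified approach to max-product message passing. In *ICML*, 2013.

Werner, T. A linear programming approach to max-sum problem: A review. *PAMI*, 29, 2007.

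Werner, T., Průša, D., and Dlask, T. Relative interior rule in block-coordinate descent. In *CVPR*, 2020.

## Appendix

We repeatedly use the following fact. Let $X_{ij}$ be a function of the table on edge $ij$, with a law from a fixed finite list of laws having all moments finite. Then w.h.p.
$$\Big|\sum_j(X_{ij}-\mathbb EX_{ij})\Big|\le d^{2/3}\quad\text{for every }i.\tag{9}$$
Indeed, the $2m$-th moment of the sum is $O(d^m)$, so each node fails with probability $O(d^{-m/3})$. Take $m>3/\varepsilon$ and apply a union bound.

### A.1. Proof of Proposition 1

The lower bound follows from $T_{k-1}\ge0$. Put $T_{-1}=T_0$ and $r_0=0$. The table $T_{k-2}$ has a zero $(x,y)$ in the line of $x$. At this entry,
$$T_{k-1}(x,y)=q_{k-1}(x)-r_{k-1}(y).\tag{10}$$
Since $r_{k-1}\ge\min q_{k-1}$, the first claim follows. Using this entry in (5) gives the upper bound. ∎

### A.2. Proof of Proposition 2

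(a) The map $v\mapsto\min_y\{\theta(\cdot,y)-v(y)\}$ is nonexpansive in the maximum norm. In either direction it takes one base message to the other. Induction gives the first claim. By (6), each $T_l$ with $l\le k$ is then within $2L$ of $\bar\theta$, so its zeros are light.

(b) Measure distances from the planted labels in the light graph; they are infinite if there are no planted labels. Put $Z=\sum_{l\le k}z(q_l)$.

Let $x$ have distance at least $2$. The minimum defining a reply at $x$ is attained at a zero of the next table. That entry is light, so its other end is ordinary. Beliefs are nonnegative on ordinary labels, so every reply at $x$ is nonnegative. The message at $x$ changes by $r_l(x)-q_{l-1}(x)$. Hence both kinds of vector in (6), evaluated at $x$, are at least the base message minus $Z$.

Let $x$ have distance at least $3$, and take $y\in P(x)$. Write $u^0,v^0$ for the two base messages. The preceding bound at $y$ gives
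$$u(x)\le\theta(x,y)-(v-q_l)(y)\le\theta(x,y)-v^0(y)+Z=u^0(x)+Z.$$
Subtracting a belief at $x$ preserves this upper bound. This proves the claim about messages. It also shows that $|T_l-\bar\theta|\le2\eta$ on entries whose two ends have distance at least $3$.

If $x$ is not near, the label $y$ in (10) has distance at least $4$. So $r_{k-1}(y)\ge0$, and
$$r_k(x)\le z(q_{k-1})+q_k(y).\tag{11}$$
This completes (b).

(c) Let $x$ be clean. A zero of any $T_l$, $l\le k$, in the lines of $\{x\}\cup P(x)$ is light, so both its ends have distance at least $3$. There $\bar\theta\le2\eta$, and cleanness forces $\bar\theta=0$. All such zeros are therefore pattern entries.

Applying this to $T_k$ shows that the minimum in (5) is attained in $P(x)$, which gives the lower bound. For $y\in Q(x)$, the zero of $T_{k-1}$ in the line of $y$ must be $(x,y)$, so $r_k(x)\le q_k(y)$. Finally, the label $y$ in (11) comes from a zero of $T_{k-2}$, so it lies in $P(x)$. ∎

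### A.3. Proof of Proposition 3

Almost surely there are no ties. Row $x$ chooses the column $f(x)$ of its minimum, and these choices are independent and uniform. Call a column *covered* if it lies in the image of $f$. Each uncovered column chooses the row of its smallest row-reduced entry. The pattern consists of these two kinds of choices.

*Rows.* Every column that chooses $x$ belongs to $Q(x)$. Hence $Q(x)=\emptyset$ implies $|P(x)|=1$, and always $\omega(x)\le1$. If no other row chooses $f(x)$, then $\omega(x)=0$. Therefore
$$\mathbb E\,\omega(x)\le1-(1-1/K)^{K-1}\le1-1/e.$$

*Columns.* Let $\chi$ be the fraction of covered columns. Let $U$ be the set of rows chosen by uncovered columns, so $|U|\le(1-\chi)K$. Given $f$, the restrictions of the reduced rows to the uncovered columns are i.i.d. Thus, given $f$ and $|U|$, the set $U$ is uniform.

An uncovered column has one pattern neighbor, so its width is at most $1$. A covered column $y$ has $P=f^{-1}(y)$ and $Q=P\setminus U$. Hence
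$$\omega(y)=\frac{|P\cap U|}{|P|}+\mathbf1\{|P|\ge2,\ P\subseteq U\}.$$
Given $f$, this has mean at most $(1-\chi)+(1-\chi)^2$. The conditional mean width of a uniformly chosen column is therefore at most
$$h(\chi)=(1-\chi)+\chi\big[(1-\chi)+(1-\chi)^2\big]=1+\chi-3\chi^2+\chi^3.$$
The function $h$ is concave on $[0,1]$ and decreasing on $[1/2,1]$. Also $\mathbb E\chi=1-(1-1/K)^K>0.632$. Symmetry and Jensen's inequality give $\mathbb E\,\omega(y)\le h(0.632)<0.687$. ∎

### A.4. Proof of Proposition 4

**One read.** For an ordinary label $x$ of $i$, let its *type* $\tau_{ij}(x)$ be $(P(x),Q(x))$ if it is clean on edge $ij$, and $*$ otherwise. Define three quantities for each type:

| Type $\tau$ | $\mathrm{lo}_\tau(q)$ | $\mathrm{hi}_\tau(q)$ | $\iota_\tau$ |
|---|---|---|---|
| $(P,Q)$, $Q\neq\emptyset$ | $\min_Pq$ | $\min_Qq$ | $0$ |
| $(P,\emptyset)$ | $\min_Pq$ | $\max_Pq$ | $1$ |
| $*$ | $0$ | $z(q)$ | $1$ |

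Both $\mathrm{lo}_\tau(q)$ and $\mathrm{hi}_\tau(q)$ lie in $[0,z(q)]$. For labels that are not near, Proposition 2 gives
$$\mathrm{lo}_\tau(b_j)\le r_{ij}(x)\le\mathrm{hi}_\tau(b_j)+\iota_\tau z_i,\qquad\tau=\tau_{ij}(x).\tag{12}$$
For near labels, Proposition 1 gives each inequality with error at most $|b_i(0)|+|b_j(0)|$.

The law of $\tau_{ij}(x)$ depends only on whether $j>i$ or $j<i$, and not on $x$. Denote it by $\pi^\pm$. Given cleanness, $P$ and $|Q|$, symmetry makes $Q$ a uniform subset of $P$. It contains a specified minimizer of $q$ on $P$ with probability $|Q|/|P|$. Consequently, for every normalized vector $q$ and every $\zeta\ge0$,
$$\sum_\tau\pi^\pm(\tau)\big[\mathrm{hi}_\tau(q)-\mathrm{lo}_\tau(q)+\iota_\tau\zeta\big]\le(0.69+2\cdot0.005)\max\{\zeta,z(q)\}.\tag{13}$$

**One visit.** For each $x$, $\tau$ and sign, define an $n\times n$ matrix by
$$N_{ij}=\mathbf1\{\tau_{ij}(x)=\tau\}-\pi^\pm(\tau)$$
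when $j$ is a neighbor of $i$ on the specified side, and $N_{ij}=0$ otherwise. There are boundedly many such matrices.

Subtract two ordinary coordinates of (7), and apply (12) and (13). This gives
$$z_i'\le(1-\lambda)z_i+0.7\,\gamma_i\sum_{j\in J}\max\{z_i,z_j\}+e_i+\text{forcing},\tag{14}$$
where
$$e_i=\frac2d\sum_N\Big(z_i\Big|\sum_jN_{ij}\Big|+\Big|\sum_jN_{ij}\mathrm{hi}_\tau(b_j)\Big|+\Big|\sum_jN_{ij}\mathrm{lo}_\tau(b_j)\Big|\Big).$$
The outer sum runs over the matrices for the sides that make up $J$.

Each $N$ has independent centered entries bounded by $1$, with at most $2d$ nonzero entries in each row and column. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\Pr(\|N\|_{2\to2}\ge s)\le2n\exp\big(-s^2/(4d+2s/3)\big).$$
So w.h.p. $\|N\|_{2\to2}\le d^{2/3}$. Since $\|N\|_{\infty\to\infty}\le2d$, Riesz–Thorin interpolation gives $\|N\|_{p\to p}=o(d)$ for fixed $p\ge2$. By (9), the row sums are also $o(d)$. We work on this event, which depends only on the tables.

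Within a pass, all readers on a given side of $j$ use the same belief $b_j$. The sums defining $e_i$ are therefore coordinates of matrix–vector products. Fix a round, and let $F_i$ be the total of $e_i$ and the forcing over the visits to $i$. Dropping the round index and the subscript $p$, we have
$$\|F\|\le o(1)\|\hat z\|+\|g\|.\tag{15}$$
This holds however the beliefs depend on the tables.

**One round.** Let $z$ and $z^+$ be the spreads at the start and end of the round. At each node, start from $\zeta=z_i$ and at each visit perform
$$\zeta'=(1-\lambda)\zeta+0.7\,\gamma_i\sum_{j\in J}\max\{\hat z_i,\hat z_j\}.$$
By (14), the true spread exceeds $\zeta$ by at most $F_i$. By convexity,
$$\zeta'^{\,p}\le(1-\lambda)\zeta^p+0.7^p\,\frac2d\sum_{j:\,ij\in E}(\hat z_i^{\,p}+\hat z_j^{\,p}).$$
In each complete round after round $0$, every node has a visit with $\lambda\ge c$. In round $0$ we have $z=0$. Put $w=16\cdot0.7^p$. Summing over nodes and both visits gives
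$$\|\hat z\|\le\big(\|z\|^p+w\|\hat z\|^p\big)^{1/p}+\|F\|,$$
$$\|z^+\|\le\big((1-c)\|z\|^p+w\|\hat z\|^p\big)^{1/p}+\|F\|.$$
The first inequality also holds for an incomplete round.

Take $p$ large enough that $w^{1/p}\le0.8$ and $w/(1-w)\le c/2$. For $\alpha\ge0$, the map $Y\mapsto(\alpha+wY^p)^{1/p}$ is increasing and $0.8$-Lipschitz. For $\alpha=\|z\|^p$, its fixed point is $Y_0=(1-w)^{-1/p}\|z\|\le2\|z\|$. It follows that
$$\|\hat z\|\le Y_0+5\|F\|,\qquad\|z^+\|\le(1-c/2)^{1/p}\|z\|+5\|F\|.$$
Fix $\rho$ between $(1-c/2)^{1/p}$ and $1$. For large $d$, (15) now yields
$$\|\hat z\|\le3\|z\|+6\|g\|,\qquad\|z^+\|\le\rho\|z\|+6\|g\|.$$
Iterating proves the proposition. ∎

### A.5. Proof of Theorem 1

(a) No label is near. Choose a constant $L=\eta$ so small that $\bar\theta$ has an entry in $(0,2\eta]$ with probability at most $0.005$. By Proposition 3, Proposition 4 applies. Take $p\ge\max\{p_0(c),12/\varepsilon\}$.

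The mean of $u^0_{ij}(x)$ does not depend on $x$. So (9) gives $\|g^0\|_\infty=O(d^{-1/3})$, and $g^t=0$ for $t\ge1$. As long as all reads have been within budget,
$$\|\hat z^t\|_\infty\le n^{1/p}\|\hat z^t\|_p=O(d^{-1/4}\rho^t).\tag{16}$$
Each belief is used at most once on each edge, and the next visit uses only beliefs already produced. By (16), their total norm on any edge is $O(d^{-1/4})<\eta$. By induction all reads are within budget, and (16) holds forever. Replacing $\rho$ by $\sqrt\rho$ converts rounds to passes.

By Proposition 1, the message increments $r_k-q_{k-1}$ are summable. In the limit all beliefs vanish, so each $B_i$ is constant. Equation (2) then holds in both directions with $b=0$, so the state is flat.

(b) By Proposition 2(a), all messages stay within $O(d^{-1/4})$ of their base values. With (9), this gives $H_i(x)=\sum_j\mathbb Eu^0_{ij}(x)+O(d^{3/4})$ for all $i$ and $x$. The two means on each edge sum to $a_K$. Now apply (3).

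(c) Take uniform node marginals, and on each edge take the uniform distribution on an optimal assignment. This is feasible, so $\mathrm{LP}/|E|\le A_K+O(d^{-1/3})$ by (9).

Conversely, on each edge take the optimal assignment dual $(\varphi,\psi)$ of least Euclidean norm, where $\varphi(x)+\psi(y)\le\theta(x,y)$. It is bounded by a $K$-dependent multiple of $\max|\theta|$, and it commutes with relabeling. Hence $\mathbb E\varphi(x)$ and $\mathbb E\psi(y)$ do not depend on the labels, and they sum to $A_K$. Move $\varphi$ and $\psi$ to the two nodes. The edge tables become nonnegative, and (9) gives a dual bound of at least $|E|(A_K-O(d^{-1/3}))$.

*Comparison of the constants.* The base messages are feasible for the assignment dual. By complementary slackness, they are optimal exactly when the pattern contains a perfect matching. For $K=2$, every pattern does.

For $K\ge3$, with positive probability $f(1)=f(2)=1$ and $f(x)=x$ for all $x\ge3$. Column $2$ then chooses a row $x\ge3$ with probability $(K-2)/K$. In that case rows $1$ and $2$ have the same single neighbor, so there is no perfect matching. Hence $a_K<A_K$.

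For exponential costs of mean $K$, each row minimum has mean $1$. A column is uncovered with probability $(1-1/K)^K$, and by memorylessness its reduced minimum then has mean $1$. This is Lazarus's computation of $a_K$. The value of $A_K$ follows from (4). ∎

### A.6. Proof of Proposition 5

Reveal the reduction in stages. Ordinary rows choose their columns independently and uniformly. Given all row choices, row minima and the planted entry, memorylessness shows that uncovered ordinary columns choose their rows independently and uniformly. Given the whole reduction as well, the entries of $\bar\theta$ outside the pattern, other than $(0,0)$, are i.i.d. exponential with mean $K$.

(a) The light degree of a label is at most $3$ plus two counts, dominated respectively by $\mathrm{Bin}(K,1/(K+1))$ and $\mathrm{Bin}(K+1,2L/K)$. With probability tending to one, all degrees are at most $K^{1/5}$. Then only $O(K^{4/5})$ labels are near. Symmetry among ordinary labels gives $\delta_K\to0$.

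(b) The pattern has at most $2(K+1)$ entries, so $\mathbb E|P(x)|\le3$ for ordinary $x$. A union bound gives
$$\Pr(x\text{ is not clean})\le\delta_K+4(K+1)\cdot2\eta/K\le0.005$$
for large $K$.

To bound the width, couple the pattern with that of a fully i.i.d. exponential table of the same size. Use the same choices for ordinary rows, and for ordinary columns uncovered in both tables. The patterns differ only in the choices of row $0$, of column $0$, and of the columns chosen by row $0$. Thus they differ in at most six entries.

A label changes width only if it is an end of such an entry, or is the sole neighbor of such an end in one of the patterns. So the total width on either side changes by $O(1)$. Proposition 3 and symmetry give $\mathbb E\,\omega(x)\le0.687+O(1/K)$.

(c) With probability tending to $1-1/e$, some ordinary row $x$ chooses column $0$ and at least $K/4$ ordinary columns are uncovered. Given this, with probability at least $e^{-1}(1-e^{-1/4})$, no column chooses $x$ and some ordinary column $y$ chooses row $0$. The other entries in the lines of $x$ and $y$ number at most $2K$. They all exceed $2L$ with probability at least $e^{-4L}$, and the edge is then anchored.

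(d) An ordinary row has mean base message $K/(K+1)$. For an ordinary column, this is multiplied by the probability of being uncovered, which tends to $1/e$. The planted base messages are nonnegative. Omitting the entry $(0,0)$ from their defining minima bounds their means by $1$ and $(1-1/(K+1))^K$, respectively. ∎

### A.7. Proof of Theorem 2(a) and (b)

Under both schedules the two sides read each other in turn. Let *step* $t$ consist of read $t$ on every edge. For $t\ge1$, it is complete by the end of pass $t$. Formula (3) holds after every step $t\ge1$, with $H_i=B_i$ on the reading side and $H_j=B_j-db_j$, a constant, on the other side.

Put $s_i=(-b_i(0))_+$ and $m_i=(b_i(0))_+$. These measure how much a belief favors or disfavors the planted label. Over the beliefs produced in step $t$, let $Z_t,S_t,M_t$ be the maxima of $z_i,s_i,m_i$, and let $\bar z_t,\bar s_t,\bar m_t$ be the averages. Put $O_t=\max\{Z_t,S_t,M_t\}$. All of these are zero for $t<0$.

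Let $\eta=10^{-4}$. We choose $L$ below, depending only on $\nu$. Call $T$ *admissible* if
$$\sum_{t<T}O_t\le L,\qquad\sum_{t<T}Z_t\le\eta.$$
Then all reads through step $T$ are within budget.

Here $o(1)$ denotes a quantity that vanishes as $d\to\infty$ and then $K\to\infty$, uniformly over admissible $T$. A nonnegative sequence is *negligible* if its sum over $t\le T$ is $o(1)$. We write $\epsilon_t$ for any such sequence.

By Proposition 5 and (9), w.h.p. the following hold for every node $i$ and ordinary label $x$:

- $x$ is near on an $o(1)$ fraction of the edges at $i$.
- $\iota_{\tau_{ij}(x)}=1$ on at most a fraction $0.8$ of these edges, by (13).
- At least a fraction $\kappa/2$ of these edges are anchored.

Fix an admissible $T$.

**The ordinary spreads are negligible.** The forcing in step $t$ is at most $o(1)(O_{t-1}+O_{t-2})$, plus $o(1)$ if $t\le1$. It is therefore negligible. Proposition 4 shows that $\bar z_t$ is negligible. By (7) and (12),
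$$Z_t\le0.8Z_{t-2}+\bar z_{t-1}+\epsilon_t,$$
so $Z_t$ is negligible too.

By Proposition 2(b), and Proposition 1 for near labels, the average reply at every ordinary label is now negligible in absolute value, uniformly over nodes. Thus (7) and Proposition 5(d) give, for a belief produced in step $t$,
$$-\mathbf1\{t\le1\}-\epsilon_t\le b_i(0)-\frac1d\sum_jr_{ij}(0)\le\epsilon_t.\tag{17}$$
Replies in step $0$ are taken to be zero.

**Bias against the planted label is negligible.** Consider read $k\ge1$, in which $i$ reads $j$. Let $c_k\ge0$ be the minimum of $T_{k-1}$ on the line of the reader's planted label. Note that $c_1=0$. We claim that
$$r_k(0)_++c_{k+1}\le c_k+m_j+z_j.\tag{18}$$

Proposition 1 gives $c_{k+1}\le q_k(0)-\min q_k=m_j$, which settles the case $r_k(0)\le0$. Suppose $r_k(0)>0$. If $c_k$ is attained at an ordinary label, then $r_k(0)\le c_k+z_j$, and (18) follows. Otherwise $c_k=T_{k-1}(0,0)$, and
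$$c_{k+1}\le T_k(0,0)=c_k+q_k(0)-r_k(0),$$
which again gives (18).

On an anchored edge, some ordinary label $y$ has the reader's planted label as its only light neighbor. Then $T_{k-1}(0,y)=0$, so $r_k(0)\le z_j$.

Use this bound on anchored edges, and telescope (18) on the others. With (17), we obtain
$$\sum_{t\le T}\bar m_t\le(1-\kappa/2)\sum_{t<T}\bar m_t+o(1).$$
Hence $\bar m_t$ is negligible. On unanchored edges, Proposition 1 gives $r_k(0)\le z_j+m_j+m_i$. So
$$M_t\le(1-\kappa/2)M_{t-2}+\bar m_{t-1}+\epsilon_t,$$
and $M_t$ is negligible.

**Bias for the planted label is nearly uniform.** Since $r_k(0)\ge-s_j$, (17) gives $S_t\le\bar s_{t-1}+\mathbf1\{t\le1\}+\epsilon_t$. It follows that
$$S_t\le3\quad(t\le T),\qquad\sum_{t<T}(S_t-\bar s_t)\le3.\tag{19}$$
Since $Z_t$ and $M_t$ are negligible, we have shown:
$$T\text{ admissible and }\sum_{t<T}S_t\le L-4\quad\Longrightarrow\quad T+1\text{ admissible}.\tag{20}$$

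**Two expressions for the bound.** Let $D_T$ be the bound after step $T\ge1$. Evaluate all node terms in (3) at the ordinary label $1$. By Proposition 2, each message term differs from its base value by $o(1)$ where this label is not near, and by at most $L$ elsewhere. Proposition 5 and (9) therefore give $\sum_iH_i(1)=(1+1/e+o(1))|E|$. On the reading side, $H_i(1)-\min H_i=d(b_i(1)+s_i)$. Hence
$$D_T/|E|=1+1/e-\bar s_T+o(1).\tag{21}$$

Next let $\sigma_e$ be the $(0,0)$ entry of the current table on edge $e$. Evaluating (3) at the planted labeling gives
$$\Theta(\mathbf0)-D_T=\sum_e\sigma_e+|E|\,\bar m_T.\tag{22}$$
Initially $\sigma_e\le\Lambda$. In (5), ordinary labels contribute nonnegative terms, so $r_k(0)\ge\min\{\sigma_e+q_k(0),0\}$. Each read therefore satisfies
$$\sigma_e'\le(\sigma_e+q_k(0))_+.\tag{23}$$

**Proof of (b).** Choose $L>\Lambda+4$ so large that
$$\frac{3\Lambda}{L-4-\Lambda}<\mu-1-1/e.$$
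Suppose some admissible $T$ has $\sum_{t<T}S_t>L-4$. Let $W_e$ be the sum of $s_j$ over the beliefs used on edge $e$ through step $T$. The numbers $\sum_{t<T}S_t-W_e$ are nonnegative, and by (19) their average is at most $3$. So $W_e<\Lambda$ on at most a fraction $3/(L-4-\Lambda)$ of the edges.

Iterating (23) gives $\sigma_e\le(\Lambda-W_e)_++\sum_{t<T}M_t$. Equations (21) and (22) then imply
$$\mu-1-1/e\le\frac{3\Lambda}{L-4-\Lambda}+o(1),$$
a contradiction.

Since $T=0$ is admissible, (20) now makes every $T$ admissible. Thus $\sum_tO_t\le L$. As in A.5, the messages converge to a flat state. Finally $\bar s_T\to0$, and (21) gives the value of the limit.

**Proof of (a).** Put $T^*=\lceil2\Lambda/\Delta\rceil+2$ and $L=3T^*+4$. By (19) and (20), every $T\le T^*$ is admissible. Since $D_T\le\Theta(\mathbf0)$, (21) gives $\bar s_T\ge\Delta-o(1)$ for $1\le T\le T^*$.

For fixed $K$ and $t$, all beliefs of step $t$ converge in probability, uniformly over nodes, to one deterministic vector. To see this by induction, replace the beliefs of earlier steps by their limits. By nonexpansiveness, this changes every message by a vanishing amount. The resulting messages are i.i.d. over edges and have all moments finite, so (9) applies.

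Hence w.h.p. $s_i\ge\Delta/2$ for every belief produced in steps $1,\dots,T^*$. After read $1$ we have $\sigma_e\le\Lambda+o(1)$. By (23), each of the reads $2,\dots,T^*$ lowers $\sigma_e$ by at least $\Delta/2$ or leaves it at zero. After step $T^*$, all $\sigma_e$ and $\bar m_{T^*}$ vanish. By (22), $D_{T^*}=\Theta(\mathbf0)$. ∎

### A.8. Proof of Theorem 2(c)

Uniform marginals on the ordinary labels, coupled by optimal assignments, cost at most $(\pi^2/6+o(1))|E|$ by (4) and (9). This proves the claim for $\mu>\pi^2/6$.

Now let $\mu<\pi^2/6$. For one table, consider a partial matching between ordinary rows and ordinary columns. Pair every unmatched ordinary label with the opposite planted label. Let $X$ be the minimum, over such matchings, of the sum of $\theta(x,y)-\theta(0,0)$ over all resulting pairs.

Bipartite matching duality gives vectors $\varphi,\psi$ with
$$\varphi(0)=\psi(0)=0,\qquad\varphi(x)+\psi(y)\le\theta(x,y)-\theta(0,0),\qquad\sum_x\varphi(x)+\sum_y\psi(y)=X.$$
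Choose the pair of least Euclidean norm, which is bounded by a $K$-dependent multiple of $\max|\theta|$. The law of the table is invariant under ordinary relabelings and under transposition. Hence every ordinary coordinate of $\varphi$ and $\psi$ has mean $\mathbb EX/(2K)$.

Suppose $\mathbb EX>0$, and move these vectors to the nodes. Every edge subproblem is then minimized at $(0,0)$. By (9), w.h.p. every node subproblem is uniquely minimized at $0$. The planted labeling is therefore the unique LP optimum.

It remains to show that $\mathbb EX>0$ for large $K$. Fix $\beta\in(0,1)$ and put $k=\lceil(1-\beta)K\rceil$. Let $C_k$ be the cost of the cheapest ordinary matching of size $k$. Let $Y$ be the sum of the $K-k$ smallest entries $\theta(x,0)$ with $x\ne0$. A matching that leaves $j$ rows unmatched produces $K+j$ pairs. Treating the cases $j\le K-k$ and $j>K-k$ separately gives
$$X\ge\min\{C_k,\ Y-\Lambda K\}-(1+\beta)K\,\theta(0,0).$$

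With probability tending to one, at most $\beta K/2$ of the entries $\theta(x,0)$ lie below $\beta K/4$. On this event $Y-\Lambda K\ge K^{3/2}$ for large $K$. Moreover, $Y$ is nonnegative and independent of $C_k$.

Matching $k$ rows greedily bounds $C_k$ by a sum of $k$ exponentials with means at most $1/\beta$. Thus $\mathbb EC_k^2=O(K^2)$, and
$$\mathbb E\min\{C_k,K^{3/2}\}\ge\mathbb EC_k-K^{-3/2}\,\mathbb EC_k^2=\mathbb EC_k-o(K).$$
Viewing (4) as a Riemann sum, we conclude that
$$\liminf_{K\to\infty}\frac{\mathbb EX}K\ge\iint_{s,t\ge0,\ s+t<1-\beta}\frac{ds\,dt}{(1-s)(1-t)}-(1+\beta)\mu.$$
As $\beta\to0$, the right side tends to $\pi^2/6-\mu>0$. ∎
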